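# Pairwise dominance: exact conditions for solvability of the projected Bellman equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the projected Bellman equation (PBE) has a solution, and when the solution is unique. Lim and Lee (2025) showed that a diagonal dominance condition is sufficient for one given transition kernel. We weaken their hypothesis to a spectral one, and give a necessary and sufficient condition, called pairwise dominance, for the conclusion to hold for all kernels above a given lower bound. For the greedy target policy and a completely unknown kernel, no spectral hypothesis is needed. In that case we obtain two exact tests, one for existence and one for uniqueness, and both run in polynomial time. Finally, a normalized form of approximate value iteration converges on every MDP exactly when the uniqueness test is passed.

## 1 Introduction

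Linear Q-learning and approximate value iteration (AVI) are two basic algorithms of reinforcement learning with function approximation. Both search for a solution of the PBE. Unlike the Bellman equation, the PBE can have no solution or several, so its solvability has to be settled before either algorithm can be analyzed.

Lim and Lee (2025, Theorem 3.2) proved existence and uniqueness when the matrices of the PBE have a strictly negatively row dominating diagonal (SNRDD). Lee and Lim (2026) relaxed this to a joint spectral radius (JSR) condition. Both conditions make some iteration a contraction, which is more than solvability requires. They also involve the transition kernel, which a learner does not know, and they range over a family of policies that can be exponentially large.

We ask for the exact condition when the kernel is known only in part, or not at all. Our contributions are the following.

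1. **A necessary and sufficient condition (Theorem 3.2).**
   - Under a spectral hypothesis on a lower bound $\underline P$, pairwise dominance characterizes solvability for all kernels $P\ge\underline P$. We treat existence for continuous policies and uniqueness for a fixed sampling distribution.
   - For a fully known kernel, the hypothesis is strictly weaker than the SNRDD and JSR conditions. For $\underline P=0$ it always holds.
2. **Two exact tests for the greedy target policy (Theorem 3.6).**
   - One decides whether the PBE is solvable on every MDP. It also covers softmax targets and parameter-dependent sampling.
   - The other decides whether the solution is unique on every MDP. The two tests differ, and each consists of polynomially many linear programs.
3. **An algorithm that matches both tests (Theorem 4.1).** Normalized AVI is bounded on every MDP exactly under the first test, and converges to a unique limit exactly under the second. This includes a case where the solution repels both AVI and the mean flow of Q-learning.

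**Related Works:** De Farias and Van Roy (2000) proved existence for continuous on-policy sampling by a fixed point argument, which we reuse. Meyn (2024) proved existence under tamed Gibbs sampling. Melo et al. (2008) gave a sufficient condition for a fixed behavior policy, and Mehta and Meyn (2026) gave examples with no solution and with several.

Gordon (1995) showed that non-expansive approximators are safe on every MDP and that expansive ones can fail. Wang (2026) extends the non-expansive approach. The closest earlier characterization is due to Hutter et al. (2019). They describe non-uniqueness over all environments in linear policy evaluation through the extrema of the representable functions, and our reduction to two states also looks at these extrema. Their condition ranges over the whole function space. Ours is an explicit inequality between two rows of a matrix, and it applies to the nonlinear control equation.

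For piecewise smooth maps, global inversion along a nonsingular path of Jacobians is classical (Kojima and Saigal, 1979; Scholtes, 2012). Lemma B.2 is a Lipschitz form of this principle.

## 2 Preliminaries

### 2.1 Markov decision process (MDP)

Fix finite state and action sets $\mathcal S$ and $\mathcal A$, and a discount factor $\gamma\in(0,1)$. Put $n=|\mathcal S||\mathcal A|$, and write $x=(s,a)$ for a state-action pair. An MDP is given by a reward vector $R\in\mathbb R^n$ and a *kernel*, that is, a row-stochastic matrix $P\in\mathbb R^{n\times|\mathcal S|}$.

Prior knowledge of the kernel is a nonnegative matrix $\underline P$ with row sums at most one. Put $E=\operatorname{diag}(\mathbf 1-\underline P\mathbf 1)$. The kernels with $P\ge\underline P$ entrywise are exactly the matrices $\underline P+EP'$, where $P'$ is any kernel. A stochastic $\underline P$ describes a known kernel, and $\underline P=0$ an unknown one. The choice $\underline P=(1-\epsilon)P_0$ describes all $\epsilon$-contaminations of $P_0$.

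### 2.2 Linear function approximation

Let $\Phi\in\mathbb R^{n\times p}$ have rows $\phi(x)^\top$, and fix a regularization weight $\eta\ge0$. Every sampling distribution $d$ is assumed to satisfy $\Phi^\top D_d\Phi\succ0$, where $D_d=\operatorname{diag}(d)$. Put
$$H_d=\Phi^\top D_d\Phi+\eta I,\qquad L_d=H_d^{-1}\Phi^\top D_d .$$
We drop the subscript when $d$ is fixed.

For a policy $\pi$, let $(\Pi_\pi Q)_s=\sum_a\pi(a\mid s)Q(s,a)$. A target policy $\pi_\theta$ has the *value map* $V(\theta)=\Pi_{\pi_\theta}\Phi\theta$. With sampling distribution $\nu_\theta$, the PBE is
$$H_{\nu_\theta}\theta=\Phi^\top D_{\nu_\theta}\big(R+\gamma PV(\theta)\big).\tag{1}$$
We call (1) *well posed* for $P$ if it has exactly one solution for every $R$, and this solution is Lipschitz in $R$.

The greedy value map is $V^g_s(\theta)=\max_a\phi(s,a)^\top\theta$. The value maps of fixed, greedy and softmax policies are globally Lipschitz. The softmax value map with inverse temperature $\tau$ stays within $\tau^{-1}\log|\mathcal A|$ of $V^g$. For a Lipschitz $V$, let $\mathcal W$ be the closure of the set of Jacobians $\nabla V(\theta)$ at points of differentiability. This set is compact.

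## 3 Projected Bellman equation

Section 3.1 gives the general criterion, and Section 3.2 treats the greedy target. Section 3.3 compares the results with earlier conditions.

### 3.1 Pairwise dominance characterizes existence and uniqueness of a solution to (1)

**Definition 3.1.** For row vectors $k,k'\in\mathbb R^n$ and a sign $\sigma\in\{+1,-1\}$, let
$$c(k)=1-k\mathbf 1,\qquad \Delta_\sigma(k,k')=\sigma\big(c(k)+c(k')\big)-\big\|c(k)k'-c(k')k\big\|_1 .$$
A matrix with rows $k_s$, $s\in\mathcal S$, is *pairwise dominant with sign $\sigma$* if $\Delta_\sigma(k_s,k_t)>0$ for all $s,t$.

The entries of $c(k)k'-c(k')k$ sum to $c(k)-c(k')$. Hence $\Delta_\sigma(k,k')>0$ forces both $c(k)$ and $c(k')$ to have sign $\sigma$.

For $W\in\mathbb R^{|\mathcal S|\times p}$, define
$$A(W,d)=H_d-\gamma\Phi^\top D_d\,\underline P\,W,\qquad K(W,d)=\gamma\,W A(W,d)^{-1}\Phi^\top D_dE .$$

**Theorem 3.2.**

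1. *Let $\mathcal C$ be a compact set of pairs $(\pi,d)$ on which $A(\Pi_\pi\Phi,d)$ is invertible. The following are equivalent.*
   - *(a) Equation (1) has a solution for every kernel $P\ge\underline P$, every $R$, and every continuous map $\theta\mapsto(\pi_\theta,\nu_\theta)\in\mathcal C$.*
   - *(b) For each $(\pi,d)\in\mathcal C$, the matrix $K(\Pi_\pi\Phi,d)$ is pairwise dominant with some sign.*

2. *Let $\nu_\theta=d$ be fixed and let $V$ be Lipschitz. Suppose that, for some invertible matrix $B$,*
$$B^{-1}A(W,d)\text{ has no eigenvalue in }(-\infty,0]\quad\text{for all }W\in\mathcal W.\tag{2}$$
   *The following are equivalent.*
   - *(a) Equation (1) is well posed for every kernel $P\ge\underline P$.*
   - *(b) The matrices $K(W,d)$, $W\in\mathcal W$, are pairwise dominant with a common sign.*

   *In that case, one Lipschitz constant serves for all these kernels. For $V=V^g$, a third equivalent statement is the following.*
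   - *(c) Equation (1) has at most one solution for every kernel $P\ge\underline P$ and every $R$.*

The proof is in Appendix C.1. It shows that a singular kernel can be replaced by one that sends all unknown mass to two states. The determinant of such a kernel is affine in its transition probabilities, so its extreme values have a closed form.

**Remark 3.3 (Known kernel).** If $\underline P=P$ is stochastic, then $K=0$ is pairwise dominant. Invertibility alone then gives existence, and (2) alone gives well-posedness. In this case, (2) with $B=I$ is also necessary for well-posedness at all regularization weights $\eta'\ge\eta$. Indeed, well-posedness forces $A+(\eta'-\eta)I$ to be nonsingular, as in Step 4 of the proof.

**Remark 3.4 (Unknown kernel).** If $\underline P=0$, then $A=H\succ0$. The hypotheses on $A$ hold automatically, and $K=\gamma WL$.

**Remark 3.5.** In the necessity statements, the admissible sampling distributions do not change with the kernel, as with a replay buffer or a generative model. The sufficiency statements apply in particular when $d$ is the stationary distribution of a behavior policy.

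### 3.2 Polynomial-time tests for the greedy target policy

Let $\underline P=0$. Part 1 of Theorem 3.2 ranges over a class of continuous policies, so it does not settle existence for the greedy target. Part 2 may involve exponentially many matrices. The next theorem resolves both points.

For a pair $x$, a state $t$ and a distribution $\mu$ on $\mathcal A$, put
$$k_x=\gamma\,\phi(x)^\top L_d,\qquad c_x=c(k_x),\qquad k_{t,\mu}=\sum_b\mu(b)\,k_{(t,b)} .$$
Say that $\theta$ *exposes* $x=(s,a)$ if $\phi(x)^\top\theta>\phi(s,b)^\top\theta$ whenever $\phi(s,b)\ne\phi(x)$. Two pairs, possibly equal, are *compatible* if one $\theta$ exposes both. Consider the conditions
$$\max_\mu\ \Delta_+(k_x,k_{t,\mu})>0\quad\text{for every pair }x\text{ and every state }t,\tag{3}$$
$$\Delta_+(k_x,k_{x'})>0\quad\text{for all compatible pairs }x,x'.\tag{4}$$

**Theorem 3.6.**

1. *Let $V$ be continuous with $\sup_\theta\|V(\theta)-V^g(\theta)\|_\infty<\infty$, and let $\mathcal N$ be a compact set of sampling distributions. Equation (1) has a solution for every MDP and every continuous map $\theta\mapsto\nu_\theta\in\mathcal N$ if and only if (3) holds for every $d\in\mathcal N$.*
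2. *Let $V=V^g$ and $\nu_\theta=d$. Equation (1) has exactly one solution for every MDP if and only if (4) holds. If (4) fails, some MDP has at least two solutions.*

The proof is in Appendix C.2. The main step is the necessity of (3). There we use the concavity of a planar map to find a reward for which no solution exists.

**Remark 3.7.** The function maximized in (3) is concave and piecewise linear in $\mu$. Compatibility is a linear feasibility problem. For a fixed $d$ and rational data, each condition is therefore decided by at most $n^2$ linear programs of polynomial size.

### 3.3 Discussion on pairwise dominance and earlier conditions

Take $\underline P=P$. Then $-A(\Pi_\pi\Phi,d)$ is the matrix $T$ of Lim and Lee (2025), with the regularization term included. Their SNRDD condition asks that $T_{ii}+\sum_{j\ne i}|T_{ij}|$ be uniformly negative. This passes to closures, and Gershgorin's theorem then puts the spectrum of $A$ in the open right half-plane. Their existence statement thus follows from part 1 of Theorem 3.2.

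For fixed and greedy targets, the elements of $\mathcal W$ have the form $\Pi_\pi\Phi$. Their uniqueness statement then follows from part 2 with $B=I$. For other Lipschitz policies, SNRDD has to be imposed on the Jacobian rather than on $T$. Indeed, the tabular softmax equation can have two solutions (Asadi and Littman, 2017), although its matrices $T$ are SNRDD.

For the greedy target, the JSR condition of Lee and Lim (2026) makes the spectral radius of each $I-\alpha A$ less than one, for some $\alpha>0$. This gives (2) with $B=I$. The two AVI conditions of Lim and Lee (2025, Theorem 3.10) do the same for $I-H^{-1}A$, which gives (2) with $B=H$. Example D.1 satisfies (2) and (4), but violates the SNRDD, JSR and AVI conditions.

If $\eta=0$ and $\mathbf 1$ is in the range of $\Phi$, then $c_x=1-\gamma$ and
$$\Delta_+(k_x,k_{x'})=(1-\gamma)\big(2-\|k_x-k_{x'}\|_1\big).\tag{5}$$
In this case, (4) bounds Dobrushin's ergodicity coefficient of the projection, restricted to compatible rows. Example D.2 uses (5) to show that (3) is strictly weaker than (4).

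## 4 Convergence of normalized approximate value iteration

Condition (4) does not make AVI converge, but a small change to the algorithm is enough. Fix $d$ and the greedy target. Assume that all $c_x$ are positive, which Theorem 3.6 shows is necessary for solvability on every MDP. *Normalized AVI* is the iteration
$$\theta_j=L(R+\gamma Pv_j),\qquad v_{j+1}(s)=v_j(s)+\alpha\max_a\frac{\phi(s,a)^\top\theta_j-v_j(s)}{c_{(s,a)}} .\tag{6}$$
Like AVI, it uses the model and forms one vector in $\mathbb R^{|\mathcal S|}$ per step. It reduces to AVI when all $c_x$ equal $\alpha$. The action-dependent divisor is analogous to the data transformation of Schweitzer (1971) for semi-Markov problems.

**Theorem 4.1.** *There are $\alpha_0,\epsilon>0$, depending only on $(\Phi,d,\gamma,\eta)$, such that the following holds for $0<\alpha\le\alpha_0$.*

1. *If (3) holds, then $(v_j,\theta_j)$ is bounded for every MDP and every $v_0$. Otherwise, there is an MDP on which $v_j$ is unbounded for every $v_0$.*
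2. *If (4) holds, then for every MDP and every $v_0$, the iterate $\theta_j$ converges to the solution of (1) with error $O((1-\alpha\epsilon/2)^j)$. Otherwise, there is an MDP on which (6) has two distinct fixed points.*

The proof is in Appendix C.3. If the error failed to shrink for the true kernel, we could construct another kernel that violates the uniform bounds obtained from (3) or (4).

## 5 Conclusion

Pairwise dominance characterizes solvability of the PBE over partly or wholly unknown kernels. For the greedy target and an unknown kernel, it gives exact polynomial-time tests for existence and uniqueness, and normalized AVI matches both. We leave open the exact condition when the kernel is constrained to have $d$ as a stationary distribution. We also leave open the design of a sample-based version of (6) whose memory does not grow with $|\mathcal S|$.

## A Notations and standard facts

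We write $e_s$ for a unit vector and $\operatorname{sp}(v)=\max v-\min v$. Unmarked norms are Euclidean. A map is *bi-Lipschitz* if it is a Lipschitz bijection of $\mathbb R^p$ with a Lipschitz inverse.

Besides Brouwer's theorem, Banach's theorem and the minimax theorem, we use the following facts (Evans and Gariepy, 1992; Deimling, 1985).

- **(F1)** A Lipschitz map on $\mathbb R^p$ is differentiable almost everywhere. An almost-everywhere bound on its derivative, or on one directional derivative, gives the corresponding bound on all increments. A Lipschitz self-map of $\mathbb R^p$ sends null sets to null sets.
- **(F2)** The Jacobian determinant of a continuous injective map $f:\mathbb R^p\to\mathbb R^p$ cannot take both signs. Indeed, by homotopy invariance, the local degree of $f(\theta+\cdot)-f(\theta)$ at $0$ does not depend on $\theta$.
- **(F3)** If a homotopy of maps $\mathbb R^p\to\mathbb R^p$ starts at the identity and has no zero on some sphere about $0$, then its final map has a zero.

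## B Fixed point problem

For states $s,t$ and $w\in[0,1]^n$, define the two-state kernel
$$P_{s,t,w}=we_s^\top+(\mathbf 1-w)e_t^\top .$$
Any vector with entries in $[v_t,v_s]$ equals $P_{s,t,w}v$ for some $w$.

Also define
$$g(k,k',w)=c(k')(1-kw)+c(k)\,k'w .$$
This function is affine in each argument. Expanding it about $w=\frac12\mathbf 1$ gives
$$g(k,k',w)=\tfrac12\big(c(k)+c(k')\big)+\big(c(k)k'-c(k')k\big)\big(w-\tfrac12\mathbf 1\big).$$
Therefore
$$\min_{w\in[0,1]^n}\sigma\, g(k,k',w)=\tfrac12\Delta_\sigma(k,k').\tag{7}$$

**Lemma B.1.** *Let $K\in\mathbb R^{|\mathcal S|\times n}$. Then $I-KP'$ is nonsingular for every kernel $P'$ if and only if $K$ is pairwise dominant with some sign $\sigma$. In that case, every $\det(I-KP')$ has sign $\sigma$.*

*Proof.* We have $P_{s,t,w}=[w,\ \mathbf 1-w]\,[e_s,\ e_t]^\top$. Apply $\det(I-XY)=\det(I-YX)$, and add the first column of the resulting $2\times2$ matrix to the second. This gives
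$$\det(I-KP_{s,t,w})=\det\begin{pmatrix}1-k_sw&c(k_s)\\-k_tw&c(k_t)\end{pmatrix}=g(k_s,k_t,w).$$

Suppose that all $I-KP'$ are nonsingular. The kernels form a convex set, so the determinants have a common sign $\sigma$. By (7), $K$ is pairwise dominant with this sign.

Conversely, suppose that $v=KP'v$ with $v\ne0$. Let $v_s=\max v$ and $v_t=\min v$. Then $P'v=P_{s,t,w}v$ for some $w$, so $g(k_s,k_t,w)=0$. By (7), pairwise dominance fails for both signs. ∎

**Lemma B.2.** *Let $f_0$ be bi-Lipschitz, let $f_1$ be Lipschitz, and put $f_\lambda=(1-\lambda)f_0+\lambda f_1$. Suppose that for every $\lambda\in[0,1]$, the bound $\|\nabla f_\lambda(\theta)^{-1}\|\le C$ holds for almost every $\theta$. Then $f_1$ is bi-Lipschitz and $\operatorname{Lip}(f_1^{-1})\le C$.*

*Proof.* Suppose that $f_\lambda$ is bi-Lipschitz. By (F1), for almost every $y$, the inverse is differentiable at $y$ and the assumed bound holds at $f_\lambda^{-1}(y)$. The chain rule and (F1) give $\operatorname{Lip}(f_\lambda^{-1})\le C$.

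Now let $|\lambda'-\lambda|\,C\operatorname{Lip}(f_1-f_0)\le\frac12$. Then
$$f_{\lambda'}\circ f_\lambda^{-1}=\mathrm{id}+(\lambda'-\lambda)(f_1-f_0)\circ f_\lambda^{-1}$$
is the identity plus a $\frac12$-Lipschitz map. It is bi-Lipschitz by Banach's theorem, and hence so is $f_{\lambda'}$. Finitely many such steps lead from $0$ to $1$. ∎

**Lemma B.3.** *Let $F:\mathbb R^2\to\mathbb R^2$ have concave, positively homogeneous components, and let $F(y_0)=0$ for some $y_0\ne0$. Then the range of $F$ misses one of the four open quadrants.*

*Proof.* Each $F_i$ is superadditive, so $F_i(ay_0)\le0$ for all real $a$. We may assume that both components of $F(y_1)$ are positive for some $y_1$, since otherwise we are done. Then $y_0,y_1$ form a basis.

For $b\le0$, superadditivity gives
$$F_i(ay_0+by_1)\le F_i(ay_0)-F_i(-by_1)\le0 .$$
So every value of $F$ with a positive component is a positive multiple of $F(ay_0+y_1)$ for some $a$.

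By superadditivity again, both components of $a\mapsto F(ay_0+y_1)$ are nondecreasing. Such a curve cannot meet both of the open quadrants with sign patterns $(+,-)$ and $(-,+)$. ∎

## C Omitted proofs

### C.1 Proof of Theorem 3.2

For $P=\underline P+EP'$, the identity $\det(I-XY)=\det(I-YX)$ gives
$$\det\big(H_d-\gamma\Phi^\top D_dPW\big)=\det A(W,d)\cdot\det\big(I-K(W,d)P'\big).\tag{8}$$

**Part 1.** Assume (b). By Lemma B.1 and (8), the matrix
$$J(\pi,d)=H_d-\gamma\Phi^\top D_dP\Pi_\pi\Phi$$
is invertible on the compact set $\mathcal C$. So the map $\theta\mapsto J(\pi_\theta,\nu_\theta)^{-1}\Phi^\top D_{\nu_\theta}R$ is continuous and bounded. Brouwer's theorem gives a fixed point, which solves (1).

If (b) fails at $(\pi,d)$, then $J(\pi,d)$ is singular for some kernel $P\ge\underline P$. Since $\Phi^\top D_d$ is onto, we can choose $R$ with $\Phi^\top D_dR$ outside the range of $J(\pi,d)$. The constant map $\theta\mapsto(\pi,d)$ then violates (a).

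**Part 2.** Put
$$f_P(\theta)=H\theta-\gamma\Phi^\top DPV(\theta),$$
and define $f_{\underline P}$ in the same way. Equation (1) reads $f_P(\theta)=\Phi^\top DR$. Since $\Phi^\top D$ is onto, well-posedness means that $f_P$ is bi-Lipschitz.

*Step 1: the map $f_{\underline P}$ is bi-Lipschitz.* By (2), the matrix $(1-\lambda)B+\lambda A(W,d)$ is invertible for all $(\lambda,W)\in[0,1]\times\mathcal W$. The inverses are bounded by compactness. Apply Lemma B.2 with $f_0(\theta)=B\theta$ and $f_1=f_{\underline P}$.

*Step 2: under (b), one kernel is well posed.* Let $\sigma$ be the common sign, and put
$$P^1=\underline P+E\mathbf 1e_1^\top,\qquad q=\gamma\Phi^\top DE\mathbf 1,\qquad h=V_1\circ f_{\underline P}^{-1}.$$
Then $f_{P^1}\circ f_{\underline P}^{-1}(y)=y-h(y)q$.

By (F1) and the chain rule, for almost every $y$ there is $W\in\mathcal W$ with $\nabla h(y)=e_1^\top WA(W,d)^{-1}$. At such a point,
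$$1-\nabla h(y)q=c\big(e_1^\top K(W,d)\big).$$
By (b) and compactness, $\sigma$ times this quantity is at least some $\kappa>0$. By (F1), for every $b\in\mathbb R^p$ the function $\zeta\mapsto\sigma(\zeta-h(b+\zeta q))$ increases at rate at least $\kappa$. It therefore has a unique zero $\zeta(b)$, and
$$|\zeta(b)-\zeta(b')|\le\kappa^{-1}\operatorname{Lip}(h)\,\|b-b'\|.$$
The only solution of $y-h(y)q=b$ is $y=b+\zeta(b)q$. Hence $f_{P^1}$ is bi-Lipschitz.

*Step 3: (b) implies (a).* By Lemma B.1, (8) and compactness, the matrices $H-\gamma\Phi^\top DPW$ have uniformly bounded inverses over all kernels $P\ge\underline P$ and all $W\in\mathcal W$. These kernels form a convex set, and $f_P$ is affine in $P$. Lemma B.2, applied to $f_{P^1}$ and $f_P$, proves (a) with a uniform constant.

*Step 4: (a) implies (b).* Wherever $V$ is differentiable, the least singular value of $\nabla f_P$ is at least $1/\operatorname{Lip}(f_P^{-1})$. This bound passes to limits, so the left side of (8) is nonzero on $\mathcal W$ for every kernel $P\ge\underline P$. By Lemma B.1, each $K(W,d)$ is pairwise dominant.

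Fix one such $P$. By (F2), applied to $f_P$ and to $f_{\underline P}$, both the left side of (8) and $\det A(W,d)$ have constant sign on $\mathcal W$. So the sign of pairwise dominance does not depend on $W$.

*Step 5: the greedy case.* Clearly (a) implies (c). Conversely, (c) says that each $f_P$ is injective. The set $\mathcal W$ is finite, and for each $W\in\mathcal W$ we have $V^g(\theta)=W\theta$ on a nonempty open set. Injectivity therefore makes the left side of (8) nonzero on $\mathcal W$. The rest of Step 4 now gives (b). ∎

### C.2 Proof of Theorem 3.6

For a fixed $d$, put $u=\gamma L\mathbf 1$, so that $\phi(x)^\top u=1-c_x$. We begin with two observations.

First, **some $c_x$ is positive**. Indeed,
$$\sum_xd(x)(1-c_x)=\gamma\,d^\top\Phi H^{-1}\Phi^\top d\le\gamma\,d^\top\Phi(\Phi^\top D\Phi)^{-1}\Phi^\top d\le\gamma .$$
The last quadratic form is the squared $L^2(d)$-norm of the projection of $\mathbf 1$, which is at most one.

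Second, let $\theta=\gamma L(m\mathbf 1+w)$ with $m\in\mathbb R$. Then $\phi(x')^\top\theta-m=k_{x'}w-mc_{x'}$ for every pair $x'$. If $\phi(x)^\top\theta=m+1$, then $1-k_xw=-mc_x$, and hence
$$g(k_x,k_{x'},w)=c_x\big(\phi(x')^\top\theta-m\big)\quad\text{for all }x'.\tag{9}$$

**Part 1, sufficiency.** Condition (3) makes every $c_x$ positive. Let $\mathcal P$ consist of all kernels together with the matrices $\lambda\mathbf 1e_1^\top$, $0\le\lambda\le1$. We claim that, for $d\in\mathcal N$ and $P'\in\mathcal P$, the equation $\theta=\gamma L_dP'V^g(\theta)$ forces $\theta=0$.

Suppose first that $P'=\lambda\mathbf 1e_1^\top$. Then $\theta=\zeta u$, where $\zeta=\lambda V_1^g(\theta)=\lambda(1-c_x)\zeta$ for some $x$. Since $\lambda(1-c_x)<1$, we get $\zeta=0$.

Now let $P'$ be a kernel and put $v=V^g(\theta)$. If $v$ is constant, then $P'v=\mathbf 1e_1^\top v$ and the previous case applies. Otherwise, scale $\theta$ so that $v_t=\min v=m$ and $v_s=\max v=m+1$. Then $P'v=m\mathbf 1+w$ with $w\in[0,1]^n$.

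Let $x$ be a maximizing pair at $s$. By (9), $g(k_x,k_{(t,b)},w)\le0$ for all $b$, so $g(k_x,k_{t,\mu},w)\le0$ for all $\mu$. By (7) this contradicts (3), and the claim follows.

By compactness and positive homogeneity, there is $\kappa>0$ such that
$$\|\theta-\gamma L_dP'V^g(\theta)\|\ge\kappa\|\theta\|\quad\text{for all }\theta,\ d\in\mathcal N,\ P'\in\mathcal P.\tag{10}$$
Let $(P_\lambda)_{\lambda\in[0,1]}$ be a path in $\mathcal P$ from $0$ through $\mathbf 1e_1^\top$ to $P$. The homotopy
$$\theta\mapsto\theta-L_{\nu_\theta}\big(\lambda R+\gamma P_\lambda V(\theta)\big)$$
starts at the identity. By (10), its norm is at least $\kappa\|\theta\|$ minus a constant. So (F3) gives a solution of (1).

**Part 1, necessity.** Suppose that (3) fails at $d$, and take $\nu_\theta=d$. Put $C_V=\sup_\theta\|V(\theta)-V^g(\theta)\|_\infty$.

*Claim.* Let $\theta_0=\gamma Lq$ satisfy $V_t^g(\theta_0)<V_s^g(\theta_0)$, and let all entries of $q$ lie in $[V_t^g(\theta_0),V_s^g(\theta_0)]$. Then (1) has no solution for some kernel $P_{s,t,w}$ and some $R$.

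To prove the claim, choose $w$ with $q=P_{s,t,w}V^g(\theta_0)$. Put
$$U=\gamma L[w,\ \mathbf 1-w],\qquad F(y)=y-\big(V^g_s(Uy),\,V^g_t(Uy)\big)^\top .$$
The vector $y_0=(V_s^g(\theta_0),V_t^g(\theta_0))^\top$ is nonzero and satisfies $Uy_0=\theta_0$, so $F(y_0)=0$. By Lemma B.3, $F$ misses an open quadrant.

Choose $\rho$ in that quadrant with $|\rho_1|,|\rho_2|>C_V$, and set $R=\gamma[w,\ \mathbf 1-w]\rho$. A solution of (1) would satisfy $\theta=Uy$ with $y=\rho+(V_s(\theta),V_t(\theta))^\top$. Then $\|F(y)-\rho\|_\infty\le C_V$, so $F(y)$ would lie in the missed quadrant. This proves the claim.

There are now three cases.

*Case 1: all $c_x$ are positive.* Let (3) fail for $x=(s,a)$ and $t$. By (7) and the minimax theorem, there is $w\in[0,1]^n$ with $g(k_x,k_{(t,b)},w)\le0$ for all $b$. Put
$$m=(k_xw-1)/c_x,\qquad q=m\mathbf 1+w,\qquad\theta_0=\gamma Lq .$$
Then $V_s^g(\theta_0)\ge\phi(x)^\top\theta_0=m+1$, and (9) gives $V_t^g(\theta_0)\le m$. The claim applies.

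*Case 2: at some state $t$, the numbers $c_{(t,b)}$ include a positive and a nonpositive one.* Take $P=\mathbf 1e_t^\top$ and $R=\gamma\rho\mathbf 1$ with $\rho>C_V$. A solution would have the form $\theta=\zeta u$ with $\zeta=\rho+V_t(\theta)$. This gives the contradiction
$$\rho\le C_V+\zeta-V_t^g(\zeta u)=C_V+\min_b\zeta\,c_{(t,b)}\le C_V .$$

*Case 3: neither of the above.* By the first observation, there is a state $t$ with all $c_{(t,b)}$ positive. There is also a pair $(s,a)$ with $c_{(s,a)}\le0$. Then $V_t^g(u)<1\le V_s^g(u)$, and the claim applies with $q=\mathbf 1$.

**Part 2.** The map $V^g$ is differentiable exactly at those $\theta$ that expose a pair in every state. These points form an open dense set, and the rows of the Jacobian are the exposed features. The set of $\theta$ exposing two given pairs is open. Hence the pairs of rows that occur together in the matrices $K(W,d)=\gamma WL$ are exactly the $(k_x,k_{x'})$ with $x,x'$ compatible.

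The number $c_{(t,b)}$ is an affine function of $\phi(t,b)$. Its maximum over $b$ is therefore attained at a vertex of $\operatorname{conv}_b\phi(t,b)$, and every vertex is exposed by some $\theta$. By the first observation, some exposed pair has $c_x>0$. A common sign can thus only be $+1$.

So (4) is statement (b) in part 2 of Theorem 3.2, with $\underline P=0$. Its equivalence with (a) and (c) finishes the proof. ∎

### C.3 Proof of Theorem 4.1

Write $V=V^g$ and $\theta(v)=L(R+\gamma Pv)$. Write (6) as $v^+=v+\alpha z(v)$, and put
$$\bar c=\max_xc_x,\qquad M=\max_x\frac{1+\|k_x\|_1}{c_x}\ge1 .$$
Three properties follow from the definition of $z$.

- The map $z$ is $M$-Lipschitz in $\|\cdot\|_\infty$.
- $z(v+\zeta\mathbf 1)=z(v)-\zeta\mathbf 1$ for all $\zeta\in\mathbb R$.
- $z_s(v)=0$ if and only if $V_s(\theta(v))=v_s$.

**Lemma C.1.** *Let $\theta^*$ solve (1), and put $v^*=V(\theta^*)$. Suppose that, for every kernel $P'$ and all $\theta,\xi$,*
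$$\theta-\theta^*=\gamma L\big(P'(V(\theta)-v^*)+\xi\big)\quad\Longrightarrow\quad\|V(\theta)-v^*\|_\infty\le\Lambda\|\xi\|_\infty.\tag{11}$$
*Define a constant and a norm by*
$$\epsilon=\frac1{(1+\bar c)(2+2\Lambda)},\qquad N(v)=\operatorname{sp}(v)+\frac{\epsilon}{2M}|v_1| .$$
*If $0<\alpha\le\epsilon/(2M)$, then $N(v^+-v^*)\le(1-\alpha\epsilon/2)\,N(v-v^*)$ for all $v$.*

*Proof.* Let $\tilde v=v-v^*$ and $\delta=\operatorname{sp}(\tilde v)$. Adding a constant to $v$ changes neither the differences $\tilde v_s-\tilde v_t$ nor the differences $z_s-z_t$. Since $z(v^*)=0$, centering $\tilde v$ gives $\operatorname{sp}(z(v))\le M\delta$.

We show that
$$\tilde v_s-\tilde v_t\ge(1-\epsilon)\delta\quad\Longrightarrow\quad z_s(v)-z_t(v)\le-\epsilon\delta.\tag{12}$$
This is clear if $\delta=0$. Suppose that it fails with $\delta>0$. After adding a constant to $v$, we may assume $z_t(v)=0$ and $z_s(v)>-\epsilon\delta$.

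Put $y=V(\theta(v))-v^*$. Then $y_t=\tilde v_t$ and $y_s\ge\tilde v_s-\bar c\epsilon\delta$. With $\epsilon'=(1+\bar c)\epsilon$, it follows that
$$y_t\le\min\tilde v+\epsilon'\delta,\qquad y_s\ge\max\tilde v-\epsilon'\delta,\qquad y_s-y_t\ge(1-\epsilon')\delta .$$
Every entry of $P\tilde v$ is thus within $\epsilon'\delta$ of the interval $[y_t,y_s]$. So $P\tilde v=P_{s,t,w}\,y+\xi$ for some $w$, with $\|\xi\|_\infty\le\epsilon'\delta$.

Since $\theta(v)-\theta^*=\gamma LP\tilde v$, hypothesis (11) gives
$$(1-\epsilon')\delta\le2\|y\|_\infty\le2\Lambda\epsilon'\delta .$$
This contradicts $\epsilon'=1/(2+2\Lambda)$, so (12) holds.

Let $\tilde v^+=v^+-v^*$. If $(s,t)$ satisfies the premise of (12), then $\tilde v_s^+-\tilde v_t^+\le(1-\alpha\epsilon)\delta$. For any other $(s,t)$, this difference is at most $(1-\epsilon+\alpha M)\delta\le(1-\epsilon/2)\delta$. Since $\alpha\le\frac12$, we obtain
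$$\operatorname{sp}(\tilde v^+)\le(1-\alpha\epsilon)\delta .$$
Finally, $z_1(v)=z_1(v-\tilde v_1\mathbf 1)-\tilde v_1$, so
$$|\tilde v_1^+|\le(1-\alpha)|\tilde v_1|+\alpha M\delta .$$
Adding $\epsilon/(2M)$ times the last inequality to the previous one proves the lemma. ∎

**Part 1.** Assume (3). For $R=0$ and $\theta^*=0$, inequality (10) gives (11) with a constant $\Lambda$ that depends only on $(\Phi,d,\gamma,\eta)$. So Lemma C.1 applies to the update with zero reward. A reward $R$ changes each coordinate of $z(v)$ by at most $\max_x|\phi(x)^\top LR|/c_x$. Hence
$$N(v_{j+1})\le(1-\alpha\epsilon/2)N(v_j)+C$$
for a constant $C$, and the iterates are bounded.

If (3) fails, Case 1 of Appendix C.2 gives a kernel $P_{s,t,w}$ and a reward for which (1) has no solution. For this kernel, $z_s(v)-z_t(v)=\psi(v_s-v_t)$ for a continuous function $\psi$.

If $\psi$ had a zero, adding a constant to $v$ would give $z_s(v)=z_t(v)=0$, and $\theta(v)$ would solve (1). So $\psi$ has constant sign. The sequence $v_j(s)-v_j(t)$ is therefore monotone. It is unbounded, because a finite limit would be a zero of $\psi$.

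**Part 2.** Assume (4). The premise of (11) says that $f_{P'}(\theta)-f_{P'}(\theta^*)=\gamma\Phi^\top D\xi$. The uniform Lipschitz bound of Theorem 3.2 therefore gives (11), with one $\Lambda$ for all MDPs. Lemma C.1 yields the stated rate for $v_j$, and hence for $\theta_j$. Using the larger of the two constants $\Lambda$ gives one pair $(\alpha_0,\epsilon)$ for both parts.

If (4) fails, some MDP has two solutions by Theorem 3.6. Each solution $\theta$ gives a fixed point $v=V(\theta)$ of (6) with $\theta(v)=\theta$, so these fixed points are distinct. ∎

## D MDP examples

**Example D.1 (Pairwise dominance holds but the earlier conditions fail).** Let $|\mathcal S|=|\mathcal A|=p=2$, $\gamma=0.9$ and $\eta=0$. Take
$$\phi(1,1)=(3,-3)^\top,\qquad\phi(1,2)=(0,1)^\top,\qquad\phi(2,1)=\phi(2,2)=(1,0)^\top,$$
and let $d$ put mass $\frac12$ on each of $(2,1)$ and $(1,2)$. On these two coordinates $k_x=0.9\,\phi(x)^\top$, and the other coordinates vanish. Thus $c_{(1,1)}=1$, every other $c_x$ equals $0.1$, and for both actions $b$,
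$$\Delta_+(k_{(1,1)},k_{(2,b)})=1.1-0.9>0,\qquad\Delta_+(k_{(1,2)},k_{(2,b)})=0.2-0.18>0 .$$
So (4) holds. On every MDP, the greedy PBE has a unique solution, and normalized AVI with a small step converges to it.

Now let $P$ always switch the state, and choose $R$ so that the solution is $\theta^*=(1,0)^\top$. Near $\theta^*$, the AVI map has Jacobian
$$Z=\begin{pmatrix}2.7&-2.7\\0.9&0\end{pmatrix},$$
and the mean flow of Q-learning has Jacobian $T=\frac12(Z-I)$. The eigenvalues of $Z$ are non-real, with real part $1.35$. The solution therefore repels both dynamics, and the SNRDD, JSR and AVI conditions all fail.

Condition (2) still holds with $\underline P=P$ and $B=I$. One of the two matrices $A$ is $-T$, which has no real eigenvalue. The other has eigenvalues $0.05$ and $0.95$. All these properties are open in $(d,P)$, so they persist when $d$ and $P$ are perturbed to have positive entries.

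**Example D.2 (Existence on every MDP without uniqueness).** Let $\mathcal S=\{1,2,3\}$, $|\mathcal A|=2$, $\eta=0$ and $\phi(s,a)=e_a\otimes(1,s)^\top$, and let $d$ be uniform. Then $k_{(s,a)}$ equals $\gamma h_s$ on the coordinates of action $a$ and vanishes elsewhere, where
$$h_1=\tfrac16(5,2,-1),\qquad h_2=\tfrac16(2,2,2),\qquad h_3=\tfrac16(-1,2,5).$$
We have $\|h_s-h_t\|_1\le2$ for all $s,t$. For $x=(s,a)$, take $\mu$ concentrated on $a$. By (5), condition (3) then holds for every $\gamma<1$.

The largest $\ell_1$-distance between two rows is $8\gamma/3$, and the compatible pairs $(1,1)$ and $(3,2)$ attain it. So the greedy PBE has a solution on every MDP for all $\gamma<1$, while the solution is unique on every MDP exactly when $\gamma<3/4$.
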